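# A Note on the Consistency of a Unimodal Density Estimate

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note gives a short proof of the consistency theorem of Wegman [12, Theorem 4.1]. Wegman estimates a unimodal density $f\in L_2$ by the conditional expectation of a histogram, given the σ-lattice of intervals containing a trial mode $M_n$. This extends the estimate of Robertson [10] for a known mode. The theorem concerns trial modes tending to a point $m$ with $f(m)>0$, which need not be the true mode. With probability one, at every $x\ne m$, the limit points of the estimates then lie between the one-sided limits of the corresponding conditional expectation of $f$.

The proof in [12] uses a representation theorem of Robertson [9], an explicit calculation of the limit, a transformation to uniform order statistics, and a division into cases. The shortest related argument we know concerns decreasing estimates on a fixed half-line. It combines Marshall's lemma [5] with the convergence of derivatives of concave functions; see Samworth [11, Lemma 2.3 and Corollary 2.4]. To reach Wegman's theorem that way, one must also identify both conditional expectations with slopes of convex and concave envelopes, and control the envelopes as the mode moves. Comparisons between estimates with known and estimated modes are made by Wegman [13], Bickel and Fan [1], and Birgé [2].

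We replace these steps by one inequality, which follows directly from the definition of conditional expectation and treats the sampling error and the movement of the mode together. It rests on the excess mass idea, whose sources are given in Section 5. For $f\in L_2$, the proof needs neither the unimodality of $f$ nor the condition $f(m)>0$.

All integrals are with respect to Lebesgue measure $\lambda$. Let $\mathfrak L(p)$ consist of the empty set and the intervals containing $p$. A function $u$ is *unimodal at $p$* if $[u>t]\in\mathfrak L(p)$ for all real $t$. Equivalently, $u$ is nondecreasing on $(-\infty,p]$ and nonincreasing on $[p,\infty)$. The value $u(p)=\infty$ is allowed. We use the same definition as [12].

DEFINITION 1.1. For $g\in L_2$, the conditional expectation $E(g\mid\mathfrak L(p))$ is a function $u\in L_2$, unimodal at $p$, such that

$$\int (g-u)\,\theta(u)=0 \tag{1.1}$$

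for all Borel functions $\theta$ with $\theta(0)=0$ and $\theta(u)\in L_2$, and

$$\int_A g\le\int_A u\qquad\text{for all bounded } A\in\mathfrak L(p). \tag{1.2}$$

Existence, and uniqueness almost everywhere, are due to Brunk [3]. Any version may be used below. The only other result we quote is the Glivenko–Cantelli theorem.

We have $u\ge0$, since a unimodal function with a negative value stays at or below that value on a half-line, and so is not in $L_2$. For $t>0$ the interval $[u>t]$ is bounded, again because $u\in L_2$. Taking $\theta$ to be the indicator of $(t,\infty)$ in (1.1) gives

$$\int_{[u>t]}u=\int_{[u>t]}g\qquad(t>0). \tag{1.3}$$

**2. The estimate.** Let $F_n$ be the empirical distribution function of $n$ independent observations with density $f$ and distribution function $F$. Put $\epsilon_n=\sup_x|F_n(x)-F(x)|$. The Glivenko–Cantelli theorem says that $\Omega'=[\epsilon_n\to0]$ has probability one. Since $F$ is continuous, no jump of $F_n$ exceeds $2\epsilon_n$. In particular, on $\Omega'$ the observations are not all equal once $n$ is large, and we consider only such $n$.

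Let $M_n$ be a real number, which may depend on the sample. The observations and $M_n$ cut the line into intervals, and we call the bounded ones *cells*. Give each observation mass $1/n$ and spread it uniformly over the adjacent cell on the side facing $M_n$. An observation equal to $M_n$ may use either adjacent cell. Let $\hat g_n$ be the resulting density. When $M_n$ lies in the range of the sample, as is assumed in [12], this is the histogram (2.1) of that paper, under either of its conventions. The estimate is

$$\hat f_n=E(\hat g_n\mid\mathfrak L(M_n)).$$

Let $G_n$ be the distribution function of $\hat g_n$. Outside the cells it agrees with $F_n$. For $x$ inside a cell $(c,d)$,

$$F_n(c^-)\le G_n(x)\le F_n(d),\qquad F_n(c)=F_n(x)=F_n(d^-),$$

so $G_n(x)$ and $F_n(x)$ differ by at most one jump of $F_n$. Hence $|G_n-F|\le3\epsilon_n$ away from the cut points, and by continuity everywhere. Thus

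$$\Big|\int_A(\hat g_n-f)\Big|\le6\epsilon_n\qquad\text{for every interval }A. \tag{2.1}$$

**3. A comparison of two conditional expectations.** A level set of one conditional expectation may miss the mode of the other, and then it cannot be used in the other's inequality (1.2). We repair this by attaching to it the interval between the two modes.

THEOREM 3.1. *Let $g,h\in L_2$ be densities with $|\int_A(g-h)|\le\delta$ for every interval $A$. Let $u=E(g\mid\mathfrak L(p))$ and $v=E(h\mid\mathfrak L(q))$. If $x<y<\min(p,q)$ or $x>y>\max(p,q)$, then*

$$u(x)-v(y)\le\frac{2\delta+2|p-q|\min\{u(x),v(y)\}}{|x-y|}. \tag{3.1}$$

PROOF. We may assume that $u(x)>v(y)$. Choose $t$ strictly between these values, so that $t>0$. Put

$$U=[u>t],\qquad V=[v>t],\qquad a=\int_U(u-t),\qquad b=\int_V(v-t).$$

Then $a$ is the largest integral of $u-t$ over a bounded Borel set, and $b$ is the largest such integral of $v-t$.

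Let $J$ be the closed interval with endpoints $p$ and $q$. The set $U\cup J$ is a bounded interval containing $q$. Using in turn (1.3), the inequality $g\ge0$, the hypothesis, and (1.2), we obtain

$$\int_Uu=\int_Ug\le\int_{U\cup J}g\le\int_{U\cup J}h+\delta\le\int_{U\cup J}v+\delta .$$

Put $\eta=\delta+t|p-q|$. Since $\lambda(U\cup J)\le\lambda(U)+|p-q|$, this gives the first of the inequalities

$$a-\eta\le\int_{U\cup J}(v-t),\qquad b-\eta\le\int_{V\cup J}(u-t), \tag{3.2}$$

and the second follows by symmetry.

Let $B$ be the closed interval with endpoints $x$ and $y$. It does not meet $J$, and monotonicity gives $u\ge u(x)>t>v(y)\ge v$ on $B$. So $B$ is contained in $U\cup J$ and is disjoint from $V\cup J$. Remove $B$ from the first of these sets and add it to the second. By (3.2) and the maximality of $b$ and $a$,

$$a-\eta-\int_B(v-t)\le b,\qquad b-\eta+\int_B(u-t)\le a .$$

Adding these inequalities, we find

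$$|x-y|\,\{u(x)-v(y)\}\le\int_B(u-v)\le2\eta .$$

Letting $t$ decrease to $v(y)=\min\{u(x),v(y)\}$ gives (3.1). ∎

**4. Consistency.** Wegman's theorem is the case of the following statement in which $f$ is unimodal and $f(m)>0$.

THEOREM 4.1. *Let $f\in L_2$ be a density, let $m$ be real, and put $f_m=E(f\mid\mathfrak L(m))$. At every point of $\Omega'$ at which $M_n\to m$,*

$$f_m(x^-)\le\liminf\hat f_n(x)\le\limsup\hat f_n(x)\le f_m(x^+)\qquad\text{for all }x<m, \tag{4.1}$$

$$f_m(x^+)\le\liminf\hat f_n(x)\le\limsup\hat f_n(x)\le f_m(x^-)\qquad\text{for all }x>m. \tag{4.2}$$

*In particular, if $M_n\to m$ with probability one, then (4.1) and (4.2) hold with probability one.*

PROOF. Fix $x\ne m$, and choose $w,z$ with $w<x<z<m$ or $w>x>z>m$. For large $n$, the points $M_n$ and $m$ lie strictly on the same side of $z$. By (2.1), Theorem 3.1 applies with $\delta=6\epsilon_n$. Apply it to $(u,v)=(f_m,\hat f_n)$ at the points $w,x$, and to $(u,v)=(\hat f_n,f_m)$ at the points $x,z$. Bounding each minimum by the value of $f_m$, we get

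$$f_m(w)-\frac{12\epsilon_n+2|M_n-m|f_m(w)}{|x-w|}\;\le\;\hat f_n(x)\;\le\;f_m(z)+\frac{12\epsilon_n+2|M_n-m|f_m(z)}{|x-z|}.$$

Both fractions tend to zero as $n\to\infty$. Now let $w$ and $z$ tend to $x$. ∎

This completes the proof of the main theorem. The rest of the section recovers the two corollaries in [12].

COROLLARY 4.1. *Under the conditions of Theorem 4.1, suppose that $f_m$ is continuous except possibly at $m$. Then $\hat f_n\to f_m$ uniformly on $\{x:|x-m|\ge r\}$ for every $r>0$.*

PROOF. Given $\gamma>0$, choose $x_1<\dots<x_k=m-r$ so that $f_m(x_1)$ and all the increments $f_m(x_{i+1})-f_m(x_i)$ are less than $\gamma$. For large $n$, both $\hat f_n$ and $f_m$ are nonnegative and nondecreasing on $(-\infty,m-r]$. On this half-line, therefore,

$$|\hat f_n-f_m|\le\gamma+\max_i|\hat f_n(x_i)-f_m(x_i)|,$$

and the maximum tends to zero by Theorem 4.1. Reflection gives the result on $[m+r,\infty)$. ∎

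COROLLARY 4.2. *Let the density $f\in L_2$ be unimodal at $M$, and let $M_n\to M$ with probability one. Then, with probability one, (4.1) and (4.2) hold with $m=M$ and $f_m=f$. If $f$ is also continuous, then with probability one $\hat f_n\to f$ uniformly outside every neighborhood of $M$.*

PROOF. The function $f$ satisfies Definition 1.1 for $g=f$ and $p=M$. Apply Theorem 4.1 and Corollary 4.1. ∎

The form of $f_m$ has played no part so far. We record it because it shows that Corollary 4.1 applies whenever $f$ is continuous and unimodal and $f(m)>0$. The form, and the idea of its verification, are Wegman's [12, Theorem 3.1].

REMARK 4.1. Let $f$ be unimodal at $M$, with $f(m)>0$ and $m\ne M$. By reflection we may take $m>M$. The function

$$\varphi(c)=\int_{-\infty}^M(f-c)^++\int_M^m(f-c)\qquad(c>0)$$

is continuous, is nonnegative at $f(m)$, and tends to $-\infty$. So it has a zero $c\ge f(m)$. Let $K$ be the bounded interval $\{x<M:f(x)>c\}\cup[M,m]$. Let $f^*$ equal $c$ on $K$ and $f$ elsewhere. Since $\int_K(f-c)=\varphi(c)=0$, the function $f^*$ is a bounded density. It is unimodal at $m$, and the pair $(g,u)=(f,f^*)$ satisfies (1.1).

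Along $K$, the function $f-c$ can change sign only from positive to negative. Its integral over any final segment of $K$ is therefore at most zero. An interval containing $m$ meets $K$ in such a segment, so (1.2) holds. Thus $f^*$ is a version of $f_m$.

Finally, $\varphi(c)=0$ forces $c\le f(M)$, so $f^*=\min(f,c)$ on $(-\infty,M]$. If $f$ is continuous, then $f^*$ is continuous except possibly at $m$, and by monotonicity every version agrees with it away from $m$.

REMARK 4.2. Square integrability was used only to define the conditional expectations and to show that they are nonnegative, are locally integrable, have bounded level sets, and satisfy (1.2) and (1.3). For any density $f$ unimodal at $M$ and any $m$ with $f(m)>0$, these properties hold if we define $f_M=f$, and $f_m=f^*$ for $m\ne M$. With this definition, Theorem 4.1 and both corollaries hold for such $f$ and $m$ without the assumption $f\in L_2$.

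**5. Acknowledgments.** The quantities $a$ and $b$ in Section 3 are excess masses in the sense of Hartigan [4] and of Müller and Sawitzki [6]. Comparing two maximizing sets by trying each in the other's problem is a standard device of that theory; see Polonik [7]. Polonik [8] connected excess mass with maximum likelihood estimation of a density under order restrictions, and his work is the closest in method to this note. Deterministic bounds resembling (3.1), for isotonic regression with a fixed order, are given by Yang and Barber [14, Theorem 2]. What is added here is the enlargement of the level sets by $J$, which compares two different lattices at a cost of $t|p-q|$, and the resulting direct passage from Definition 1.1 to Wegman's theorem.
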